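# Universal Junction Graphs of Polynomial Size for Bounded Local Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Aji and McEliece [2] identified the fixed points of the generalized distributive law (GDL) on a junction graph with the stationary points of a Bethe-Kikuchi (BK) free energy, and observed that one inference problem has many junction graphs. We ask how accurate a well-chosen graph can be. We allow extra vertices, carrying fixed kernels whose product is identically 1, and four dummy binary variables. Our main result is that for every interaction structure there is a single junction graph, of size polynomial in the size of the structure, $B$ and $1/\epsilon$, which is accurate for *all* Hamiltonians with local terms bounded by $B$. The minimum of its BK free energy, plus a known constant, is within $\epsilon$ of the true free energy. The minimum is attained at a GDL fixed point whose beliefs at the original vertices are within $\epsilon$ of the true marginals. The graph can be built, with high probability, in polynomial time. For zero-field Ising models on $n\ge6$ spins, no dummy variables are needed and no label has more than four elements. By contrast, convex free energies built from conditional entropies need exponential size for these models once $B\ge 2n^2$. We do not show that the GDL converges to the minimum, which in general is NP-hard to find.

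## 1. Introduction.

An iterative solution to a probabilistic inference problem can fail in two ways. The algorithm may miss the minimum of the approximate free energy, or the minimum may itself be wrong. This paper is about the second kind of failure.

Building on the work of Yedidia, Freeman, and Weiss (see [22]), Aji and McEliece [2] attached a free energy to every junction graph. They left two matters open. One was how to exploit the large number of junction graphs that represent a given problem. The other was whether the underlying formula, vertex entropies minus edge entropies, is a good approximation to the entropy.

The usual way to improve the approximation is to enlarge the labels [12, 22]. This ends with a junction tree, which is exact but in general exponentially large. The known guarantees for smaller approximations depend on special structure. They cover lattices [17], ferromagnets on locally tree-like graphs [5], and dense or low-rank interactions [11, 15], and they allow a total error that grows with the number of variables. Loop corrections reach small total error when the contributions of loops decay rapidly [13].

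We shall see that no special structure is needed, provided the kernels may be refactored. Given only the sets on which the interactions live, a bound $B$ on their strength, and a tolerance $\epsilon$, we build one junction graph of polynomial size whose BK minimum solves every such problem to within $\epsilon$, up to a known additive constant in the free energy (Theorem 5 and its Corollaries, Section 5). The error is total, not per variable. The given kernels sit unaltered at their own vertices. The other kernels do not depend on the problem, and their product is 1. In general we adjoin four binary variables on which the distribution does not depend. For zero-field Ising models on six or more spins, including spin glasses at low temperature, we adjoin none. To our knowledge, no Bethe or Kikuchi approximation of subexponential size was previously known to be accurate for all of these models.

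The result concerns the global minimum. It says that the whole difficulty of inference can be moved into the minimization, and it does not give a fast algorithm. The polynomial is large, and the beliefs at the extra vertices are not estimates of marginals.

The proof has two parts. The first turns an entropy into a maximum by means of random parity checks. This idea comes from the work of Stockmeyer [19] and Goldwasser and Sipser [8]. It was applied to partition functions by Ermon, Gomes, Sabharwal, and Selman [6], and combined with the mean field method by Hsu, Achim, and Ermon [10]. These last two papers are the closest to ours. They estimate the partition function within a constant factor by optimizing over many randomly constrained versions of the given model. The second part, which we believe is new, shows that the BK free energy of the *unconstrained* model can carry out such a maximization, using correlations among a few variables as its memory. (For linear programs, a related universality of locally consistent beliefs was found by Průša and Werner [14].)

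The paper is organized as follows. Section 2 gives the definitions and shows that BK minima are GDL fixed points. Sections 3 and 4 contain the two parts of the proof, and Section 5 combines them. Section 6 shows that three features of the construction cannot be avoided: its size grows with $B$, its entropy is not of the usual concave kind, and it uses kernels that cancel.

## 2. Junction Graphs and Null Hamiltonians.

For $i\in[n]=\{1,\ldots,n\}$, let $x_i$ range over a finite set $A_i$ with at least two elements. Put $A^L=\prod_{i\in L}A_i$ and $\Omega=A^{[n]}$. Let $\mathcal R$ be a collection of nonempty subsets of $[n]$, each of size at most $k$. We assume, at no cost, that $\mathcal R$ contains every singleton. The size of this structure is

$$m=\sum_{R\in\mathcal R}|A^R|.$$

Note that $n\le m$ and $\ln|\Omega|\le m$. If $p$ is a distribution on $\Omega$, we write $p_R$ for its marginal on $R$, and $p_{\mathcal R}\in[0,1]^m$ for the list of all these marginals. Entropies are in nats, and $h$ is the binary entropy function.

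A *Hamiltonian* is a sum $E(\boldsymbol x)=\sum_{R\in\mathcal R}E_R(\boldsymbol x_R)$. It is *bounded by $B$* if $|E_R|\le B$ for every $R$. Its free energy is $F=-\ln\sum_{\boldsymbol x}e^{-E(\boldsymbol x)}$, and its Boltzmann distribution is $p^E=e^{F-E}$. For every distribution $p$,

$$\sum_R\langle p_R,E_R\rangle-H(p)=F+D(p\parallel p^E). \tag{2.1}$$

A *junction graph* [2] is a graph $\mathcal G$ whose vertices and edges have labels $L(v),L(e)\subseteq[n]$, subject to two rules. The label of an edge is contained in the labels of both its ends. For each $i$, the vertices and edges whose labels contain $i$ form a tree $T_i$. Different vertices may have the same label. The *size* of $\mathcal G$ is $\sum_v|A^{L(v)}|+\sum_e|A^{L(e)}|$.

By a junction graph *over* $\mathcal R$ we mean a junction graph with two further pieces of data. First, each $R\in\mathcal R$ labels a designated vertex, which we also call $R$. Second, each vertex $v$ carries a real function $\Delta_v$, and

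$$\sum_v\Delta_v(\boldsymbol x_{L(v)})=0\qquad\text{for all }\boldsymbol x\in\Omega. \tag{2.2}$$

We call $\{\Delta_v\}$ a *null Hamiltonian*. Given $E$, the local kernel $\alpha_v$ is $e^{-E_R-\Delta_R}$ at a designated vertex $R$, and $e^{-\Delta_v}$ elsewhere. By (2.2), the product of the kernels is exactly $e^{-E}$. The GDL [1, 2] is the iteration

$$m_{v,u}(\boldsymbol x_{L(v,u)})\ \propto\sum_{\boldsymbol x_{L(v)\setminus L(v,u)}}\alpha_v(\boldsymbol x_{L(v)})\prod_{u'\in N(v)\setminus u}m_{u',v}(\boldsymbol x_{L(u',v)}),$$

where $N(v)$ is the set of neighbors of $v$.

A set of *beliefs* $b$ consists of distributions $b_v$ on $A^{L(v)}$ and $b_e$ on $A^{L(e)}$, such that $b_e$ is a marginal of $b_v$ whenever $v$ is an end of $e$. We write $b_{\mathcal R}$ for the list of beliefs at the designated vertices, and define

$$H_{BK}(b)=\sum_vH(b_v)-\sum_eH(b_e),\qquad S(b)=H_{BK}(b)-\sum_v\langle b_v,\Delta_v\rangle. \tag{2.3}$$

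The BK free energy of [2], and its minimum, are then

$$\widetilde F_{BK}(b)=\sum_R\langle b_R,E_R\rangle-S(b),\qquad F_{BK}=\min_b\widetilde F_{BK}(b). \tag{2.4}$$

The function $S$ does not depend on $E$. It plays the part that $H$ plays in (2.1).

Our first theorem extends a known property of the Bethe free energy [22] to all junction graphs.

**Theorem 1.** *Every minimizer of $\widetilde F_{BK}$ is strictly positive, and is the set of beliefs at a fixed point of the GDL.*

**Proof:** Let $b$ be a minimizer, and fix $i$. In every belief whose label contains $i$, replace $x_i$ by an independent uniform symbol. This gives new beliefs $b'$. Let $\pi_v$ be the mass that $b'_v$ puts on the zeros of $b_v$, and define $\pi_e$ in the same way. As $\zeta\downarrow0$,

$$\widetilde F_{BK}\big((1-\zeta)b+\zeta b'\big)=\widetilde F_{BK}(b)-\Big(\sum_{v\in T_i}\pi_v-\sum_{e\in T_i}\pi_e\Big)\zeta\ln\frac1\zeta+O(\zeta).$$

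If $v$ is an end of $e$, then $\pi_v\ge\pi_e$, since every extension of a zero of $b_e$ is a zero of $b_v$. Root $T_i$ at any vertex $v_0$, and pair each edge with its end farther from the root. This shows that the quantity in parentheses is at least $\pi_{v_0}$. By minimality, $\pi_{v_0}=0$.

Thus the support of each $b_v$ is closed under changing one coordinate, and so is all of $A^{L(v)}$. The constraints on $b$ are linear, so Lagrange multipliers exist and $b$ is a stationary point. By [2, Theorem 2], every stationary point gives a fixed point of the GDL with the same beliefs. ▪

## 3. Entropy and Random Parity Checks.

Let $X=(\boldsymbol x^1,\ldots,\boldsymbol x^N)\in\Omega^N$ be a list of $N$ states, and let $\tau(X)\in[0,1]^m$ be the list of its empirical marginals on the sets $R\in\mathcal R$. Write $X$ as a string of $\ell=N\sum_i\lceil\log_2|A_i|\rceil$ bits. Choose a sequence of $\ell$ parity checks on this string, with independent uniform coefficients and right-hand sides. Let $r(X)$ be the number of checks that $X$ passes before its first failure, and put

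$$\rho(X)=\frac{r(X)\ln2}{N}.$$

Once the checks are chosen, $\tau(X)$ and $\rho(X)$ are easy to compute. We now show that $\rho(X)$ serves as a certificate of entropy, for all distributions at once.

**Theorem 2.** *Let $0<\gamma<1$. For a suitable $N=O(m^2/\gamma^2)$, the following statements both hold with probability at least $1-2^{-n}$.*

*(i) For every $X$ there is a distribution $p$ with $p_{\mathcal R}=\tau(X)$ and $\rho(X)\le H(p)+\gamma$.*

*(ii) For every distribution $p$ there is an $X$ with $\|\tau(X)-p_{\mathcal R}\|_2\le\gamma$ and $\rho(X)\ge H(p)-\gamma$.*

**Proof:** Partition $\Omega^N$ into classes according to the value of $\tau$. There are at most $(N+1)^m$ classes. Put $d=m\log_2(N+1)+n+1$.

Fix a class $T$ and an integer $0\le j\le\ell$, and let $Y$ count the $X\in T$ with $r(X)\ge j$. These events are pairwise independent, so $Y$ has mean $|T|2^{-j}$ and variance at most its mean. Hence

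$$\Pr\{Y>0\}\le|T|2^{-j},\qquad\Pr\{Y=0\}\le2^j/|T|.$$

Use the first bound with $j=\lceil\log_2|T|+d\rceil$ and the second with $j=\lfloor\log_2|T|-d\rfloor$. (If either value is outside $[0,\ell]$, the corresponding half of (3.1) is automatic.) With probability at least $1-2(N+1)^m2^{-d}=1-2^{-n}$, every class satisfies

$$\Big|\max_{X\in T}\rho(X)-\frac1N\ln|T|\Big|\le\frac{d+1}N. \tag{3.1}$$

Assume this, and choose $N$ so that

$$2\sqrt{m/N}\le\gamma,\qquad\frac{2(m+2)}{\sqrt N}+\frac{2(d+1)}N\le\gamma. \tag{3.2}$$

For (i), take a uniformly random member of the class $T$ of $X$. By symmetry its $N$ components have a common distribution $p$, and $p_{\mathcal R}=\tau(X)$. Subadditivity of entropy gives $\ln|T|\le NH(p)$. Now apply (3.1).

For (ii), draw the components of $X$ independently from $p$. Since

$$\Pr\{-\ln p(\boldsymbol x)\ge\ln|\Omega|+z\}\le e^{-z},$$

the variance of $-\ln p(\boldsymbol x)$ is at most $(m+2)^2$. Also, the mean of $\|\tau(X)-p_{\mathcal R}\|_2^2$ is at most $m/N$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have both

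$$\prod_jp(\boldsymbol x^j)\le e^{-NH(p)+2(m+2)\sqrt N}\qquad\text{and}\qquad\|\tau(X)-p_{\mathcal R}\|_2\le2\sqrt{m/N}.$$

At least $\frac12e^{NH(p)-2(m+2)\sqrt N}$ lists therefore have the second property. So some class $T$ with that property satisfies

$$\ln|T|\ge NH(p)-2(m+2)\sqrt N-(d+1).$$

Statement (ii) follows from (3.1) and (3.2). ▪

## 4. Junction Graphs that Maximize.

We say that $\mathcal R$ *has coins* if there are $g\ge2$ disjoint pairs $P_1,\ldots,P_g$ of variables with alphabet $\{-1,+1\}$, such that every $R\in\mathcal R$ is disjoint from at least one pair. The variables in these pairs are the *coins*. They are *fair*, under a distribution or a set of beliefs, if each has a uniform marginal. They need not be independent. Throughout this section, $\mathcal R$ has coins.

Let $\mathcal G_0$ be the graph with vertex set $\mathcal R$ in which each singleton $\{i\}$ is joined, by an edge labelled $\{i\}$, to every larger $R$ containing $i$. We write $\beta\in[0,1]^m$ for a set of beliefs on $\mathcal G_0$, and $H_0(\beta)$ for its BK entropy, which is the ordinary Bethe entropy.

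The idea of the construction is this. Suppose many vertices have the same label $\{i,j\}$, but communicate only through edges labelled $\{i\}$ or $\{j\}$. They must agree about $x_i$ and about $x_j$, but each may hold its own belief about $x_ix_j$. To the BK free energy they look like separate spins. Yet energies placed on them can cancel in (2.2), since all these spins are the same function of $\boldsymbol x$.

**Theorem 3.** *Let $Q(\beta,t)$ be a polynomial of degree at most 2 in $\beta\in[0,1]^m$ and $t\in[0,1]^u$, with coefficients at most $C_0$ in absolute value, and let $0<\delta<1$. There is a junction graph over $\mathcal R$ which contains $\mathcal G_0$, and a constant $\kappa$, with the following properties.*

*(i) For every set of beliefs $b$, with $\beta=b_{\mathcal R}$, there is a $t\in[0,1]^u$ such that*

$$S(b)-\kappa\le H_0(\beta)+\sum_jh(t_j)+Q(\beta,t)+\delta.$$

*(ii) If the coins are fair under $\beta$, then for every $t\in[0,1]^u$ there are beliefs $b$ with $b_{\mathcal R}=\beta$ and*

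$$S(b)-\kappa=H_0(\beta)+\sum_jh(t_j)+Q(\beta,t).$$

*The construction is explicit. The labels have at most $\max(4,k+2)$ elements, and the size of the graph and the values $|\Delta_v|$ are bounded by a polynomial in $m,u,C_0$ and $1/\delta$.*

**Proof:** We enlarge $\mathcal G_0$ by two kinds of vertices.

A *wire* on a pair of coins $\{i,j\}$ is a new vertex labelled $\{i,j\}$, joined to the vertices $\{i\}$ and $\{j\}$ by edges with those labels. Its *spin* is $s=x_ix_j$. To give it a *field* $\lambda$ is to set $\Delta_v=-\lambda s$ there.

A *port* is a vertex together with a $\pm1$-valued function of its variables, called its spin. Wires are ports. For $a\in A^R$, the vertex $R$ also provides a port $(R,a)$, whose spin is $+1$ exactly when $\boldsymbol x_R=a$. Suppose two ports have disjoint labels $L,L'$ and spins $s,s'$. A *link of strength* $\lambda$ between them is a new vertex labelled $L\cup L'$, with $\Delta_v=-\lambda ss'$, joined to the ports by edges labelled $L$ and $L'$. To *hang* a wire from a port is to create the wire and link it to that port.

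When a vertex of either kind is added, it becomes a leaf of $T_i$ for each $i$ in its label. So we always have a junction graph, and the labels have the stated size.

*The construction.* Let $w$ range over the $m+u$ coordinates of $(\beta,t)$, and let $y_w$ be twice that coordinate minus 1. Write

$$Q=c_0+\sum_wc_wy_w+\sum_{w,w'}c_{ww'}y_wy_{w'},\qquad C=\sum_w|c_w|+\sum_{w,w'}|c_{ww'}|.$$

Let $K\ge C^2/\delta$ be a positive integer. The number $W$ will be chosen in a moment.

1. *Ties.* Each $w$ gets wires $[w,1],\ldots,[w,g]$, one on each pair. If $w$ is a coordinate of $t$, create $[w,1]$, call it the *root* of $w$, and hang the others from it with strength $W$. If $w=(R,a)$ is a coordinate of $\beta$, its root is the port $(R,a)$. Choose $P_j$ disjoint from $R$, hang $[w,j]$ from the root, and hang the others from $[w,j]$, all with strength $W$.

2. *Terms.* Give $[w,1]$ the field $c_w$. Join $[w,1]$ to $[w',2]$ by $K$ separate links, each of strength $c_{ww'}/K$.

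3. *Mirrors.* Each link made so far joins some port to a wire. If its strength is $\lambda$, hang from that port a new wire on the same pair as the old wire, with strength $-\lambda$. For each field $c_w$, create a new wire on $P_1$ with field $-c_w$.

4. *Pins.* On each pair create two more wires, with fields $W$ and $-W$.

The mirrors cancel the ties and terms, and the pins cancel each other, so (2.2) holds. Let $n_0$ be the total number of wires, and $n_1$ the number of ties and pins. Neither depends on $W$. Choose $W\ge\max(4C,n_0)$ so that $n_0e^{-W}\le\delta/2$, and put

$$\kappa=-c_0-u\ln2+n_1(W-\ln2)+\sum_{\text{mirrors}}\ln\cosh\lambda, \tag{4.1}$$

where $\lambda$ is the strength or field of the mirror.

*Proof of (i).* By (2.3), $S(b)$ is $H_0(\beta)$ plus one contribution for each wire, link and field. A wire contributes $-I(X_i;X_j)$, a link contributes $-I(X_L;X_{L'})+\lambda\mathbf E[ss']$, and a field contributes $\lambda\mathbf E[s]$. Each is computed from the belief at its own vertex.

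Let $\xi$ be the largest value of $\ln2-H(b_{\{i\}})$ over the coins $i$. Since $H(X_i,X_j)\le H(X_i)+H(s)$, every wire satisfies

$$-I(X_i;X_j)\le H(s)-\ln2+\xi. \tag{4.2}$$

Every link satisfies $I(X_L;X_{L'})\ge I(s;s')$. Suppose a wire with spin $s'$ hangs from a port with spin $s$, and let $\pi=\Pr\{s\ne s'\}$. Since $H(s'\mid s)\le h(\pi)$, the wire and its link together contribute at most

$$h(\pi)+\lambda(1-2\pi)-\ln2+\xi. \tag{4.3}$$

The same bound holds for a wire together with a field $\lambda$, if we take $\pi=\Pr\{s'=-1\}$.

Define $t_j$ to be the probability that the spin of its root is $+1$. Then for every $w$, the root of $w$ has mean spin $y_w$. We now bound the contributions by kind.

By (4.2), the root wire of $t_j$ contributes at most $h(t_j)-\ln2+\xi$.

Maximizing (4.3) over $\pi$, we see that a mirror contributes at most $\ln\cosh\lambda+\xi$.

Since $h(\pi)-W\pi\le\ln(1+e^{-W})\le e^{-W}$, a tie or a pin, with its wire, contributes at most

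$$W-\ln2+\xi+e^{-W}-W\pi.$$

For a pin, $\pi$ is here the probability that the spin disagrees with the sign of the field. Let $\pi_{\rm tie}$ and $\pi_{\rm pin}$ be the sums of $\pi$ over the ties and over the pins. If the two coins of a pair equal $+1$ with probabilities $z$ and $z'$, its two pins have $\pi\ge|z-z'|$ and $\pi\ge|z+z'-1|$. The sum of these is at least $|2z-1|\ge\ln2-h(z)$, and likewise for $z'$. Hence $\pi_{\rm pin}\ge\xi$.

Finally, by the variational formula for relative entropy and Hoeffding's lemma, a link of step 2 contributes at most

$$-I(s;s')+\lambda\mathbf E[ss']\le\ln\mathbf E_{\rm ind}\,e^{\lambda ss'}\le\lambda\,\mathbf E[s]\,\mathbf E[s']+\lambda^2/2,$$

where $\mathbf E_{\rm ind}$ refers to the product of the two marginals. (That many weak copies of a kernel act like a mean field is familiar; compare [21].) The mean spin of $[w,j]$ differs from $y_w$ by at most $2\pi_{\rm tie}$. So the fields and links of step 2 contribute at most

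$$Q(\beta,t)-c_0+4C\pi_{\rm tie}+C^2/(2K).$$

Adding these bounds and using (4.1), we find

$$S(b)-\kappa\le H_0(\beta)+\sum_jh(t_j)+Q(\beta,t)+\delta+(4C-W)\pi_{\rm tie}+(n_0\xi-W\pi_{\rm pin}).$$

The last two terms are nonpositive, which proves (i).

*Proof of (ii).* Once the law of a wire's spin $s$ is given, define its belief by taking $x_i$ uniform and independent of $s$, and $x_j=sx_i$. This is consistent with $\beta$, because the coins are fair. The wire then contributes exactly $H(s)-\ln2$.

Give the root wire of $t_j$ the mean spin $2t_j-1$, and give each pin the sign of its field. To define the belief at a tie or a mirror link, first draw the variables of the port from their belief. Then set $s'=s$ for a tie, or flip $s$ with the probability that maximizes (4.3) for a mirror. Finally draw the wire's $x_i$ independently of everything else. This makes $I(X_L;X_{L'})=I(s;s')$. Give the mirror of a field the law that maximizes (4.3), and give each link of step 2 the product belief.

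Now $[w,j]$ has mean spin $y_w$, so step 2 contributes $Q(\beta,t)-c_0$. Each root wire contributes $h(t_j)-\ln2$, each tie or pin $W-\ln2$, and each mirror $\ln\cosh\lambda$. By (4.1), this proves (ii). ▪

A quadratic polynomial can check a computation. Consider a circuit of AND and NOT gates with $u$ nodes, including its inputs. Let $f\in\mathbf R$ and $\tau\in\mathbf R^m$ be affine functions of the node values, with coefficients at most $C_0$ in absolute value. Write $f(X)$ and $\tau(X)$ for their values on input $X$. For $\Lambda\ge1$, define

$$\Psi(\beta)=\max_X\big\{f(X)-\Lambda\|\beta-\tau(X)\|_2^2\big\}.$$

**Corollary.** *There is a junction graph over $\mathcal R$, and a constant $\kappa$, such that*

$$\max_{b:\ b_{\mathcal R}=\beta}S(b)-\kappa\le H_0(\beta)+\Psi(\beta)+\delta \tag{4.4}$$

*for all beliefs $\beta$ on $\mathcal G_0$, while if the coins are fair under $\beta$,*

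$$\max_{b:\ b_{\mathcal R}=\beta}S(b)-\kappa\ge H_0(\beta)+\Psi(\beta). \tag{4.5}$$

*The graph contains $\mathcal G_0$, its labels are as in Theorem 3, and its size and energies are polynomial in $m,u,C_0,\Lambda$ and $1/\delta$.*

**Proof:** Use one variable $t_j$ for each node. For a NOT gate with input $z$ and output $z'$, form $(z+z'-1)^2$. For an AND gate with inputs $z,z'$ and output $z''$, form Rosenberg's penalty [16], $zz'-2(z+z')z''+3z''$. Let $\Pi(t)$ be the sum of these terms. On $\{0,1\}^u$ it is a nonnegative integer, and it vanishes exactly on the correct computations. Put

$$Q_0(\beta,t)=f(t)-\Lambda\|\beta-\tau(t)\|_2^2-M\Pi(t),$$

where $M$ exceeds the oscillation of $f(t)-\Lambda\|\beta-\tau(t)\|_2^2$ on the unit cube. Then the maximum of $Q_0(\beta,t)$ over $t\in\{0,1\}^u$ is $\Psi(\beta)$.

Let $M'$ bound every $|\partial Q_0/\partial t_j|$ on the cube, choose $\lambda$ with $ue^{-\lambda}\le\delta/2$, and put

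$$Q=Q_0-2(M'+\lambda)\sum_jt_j(1-t_j).$$

Given $t\in[0,1]^u$, let $\bar t$ be a nearest point of $\{0,1\}^u$. Then $d_j=|t_j-\bar t_j|$ is at most $2t_j(1-t_j)$, and so

$$\sum_jh(t_j)+Q(\beta,t)\le Q_0(\beta,\bar t)+\sum_j\big(h(d_j)-\lambda d_j\big)\le\Psi(\beta)+\delta/2.$$

Now apply Theorem 3 to $Q$, with $\delta/2$ in place of $\delta$. Part (i) gives (4.4). Part (ii), with $t$ an optimal computation, gives (4.5). ▪

## 5. The Universal Junction Graph.

We first prove a statement about entropy, in which no Hamiltonian $E$ appears. It says that $S-\kappa$ can match the entropy of any distribution with fair coins. It also says that every value of $S-\kappa$ is accounted for by a true distribution, with a penalty for any disagreement in the marginals.

**Theorem 4.** *Suppose $\mathcal R$ has coins, and let $B\ge1$ and $0<\epsilon<1$. A randomized algorithm, running in time polynomial in $m,B$ and $1/\epsilon$, produces a junction graph over $\mathcal R$ with labels of at most $\max(4,k+2)$ elements, and an explicit constant $\kappa$. With probability at least $1-2^{-n}$, the following statements both hold.*

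*(i) For every set of beliefs $b$ there is a distribution $p$ such that*

$$S(b)-\kappa\le H(p)-B\,\|b_{\mathcal R}-p_{\mathcal R}\|_1+\epsilon.$$

*(ii) For every distribution $p$ with fair coins there are beliefs $b$ with $b_{\mathcal R}=p_{\mathcal R}$ and*

$$S(b)-\kappa\ge H(p)-\epsilon.$$

**Proof:** Put $\delta=\epsilon/6$. The function $\psi(z)=-z\ln z$ satisfies, on $[0,1]$ and for every $\zeta>0$,

$$|\psi(z)-\psi(z')|\le\sqrt{|z-z'|}\le\zeta+|z-z'|/\zeta.$$

The Bethe entropy $H_0$ is a combination of $m$ values of $\psi$, with coefficients at most $m$ in absolute value. Taking $\zeta=\delta/m^2$ and $B_0=m^3/\delta$, we obtain

$$|H_0(\beta)-H_0(\beta')|\le\delta+B_0\|\beta-\beta'\|_1. \tag{5.1}$$

Let $\Lambda=\lceil m(B+B_0)^2/(4\delta)\rceil$, so that for every $\boldsymbol d\in\mathbf R^m$,

$$(B+B_0)\|\boldsymbol d\|_1\le\delta+\Lambda\|\boldsymbol d\|_2^2. \tag{5.2}$$

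Choose parity checks as in Theorem 2, with $\gamma=\delta/\Lambda$, and assume that its conclusions hold. Build a circuit of polynomial size which, on input $X$, computes the binary digits of the counts $N\tau(X)$ and of a number $f(X)$ satisfying

$$\big|f(X)-\rho(X)+H_0(\tau(X))\big|\le\delta. \tag{5.3}$$

(A string that encodes no list is first replaced by one that does.) Both $\tau$ and $f$ are affine in the node values, with polynomially bounded coefficients. Apply the Corollary of Theorem 3.

For (i), let $\beta=b_{\mathcal R}$, let $X$ attain $\Psi(\beta)$, and put $\boldsymbol d=\beta-\tau(X)$. Let $p$ be given by Theorem 2(i). By (4.4) and (5.3), and then (5.1) and (5.2),

$$\begin{aligned}S(b)-\kappa&\le H_0(\beta)-H_0(\tau(X))+\rho(X)-\Lambda\|\boldsymbol d\|_2^2+2\delta\\&\le H(p)-B\|\boldsymbol d\|_1+5\delta.\end{aligned}$$

For (ii), let $\beta=p_{\mathcal R}$, take $X$ from Theorem 2(ii), and again put $\boldsymbol d=\beta-\tau(X)$. Then $\Lambda\|\boldsymbol d\|_2^2\le\delta$, so $|H_0(\beta)-H_0(\tau(X))|\le3\delta$ by (5.1) and (5.2). By (4.5) and (5.3), some $b$ with $b_{\mathcal R}=\beta$ satisfies

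$$S(b)-\kappa\ge\rho(X)-5\delta\ge H(p)-6\delta.\quad▪$$

We come now to the main result.

**Theorem 5.** *Suppose $\mathcal R$ has coins, and let $B\ge1$ and $0<\epsilon<1$. A randomized algorithm, running in time polynomial in $m,B$ and $1/\epsilon$, produces a junction graph over $\mathcal R$ with labels of at most $\max(4,k+2)$ elements, and an explicit constant $\kappa$. With probability at least $1-2^{-n}$, the following hold simultaneously for all Hamiltonians $E$ that are bounded by $B$ and whose Boltzmann distribution has fair coins.*

*(a) $|F_{BK}+\kappa-F|\le\epsilon$.*

*(b) Every minimizer $b$ of $\widetilde F_{BK}$ is the set of beliefs at a GDL fixed point, and $\|b_R-p^E_R\|_1\le\epsilon$ for every $R\in\mathcal R$.*

*(c) More generally, if $\widetilde F_{BK}(b)\le F_{BK}+\eta$, then $\|b_R-p_R^E\|_1\le\epsilon+\eta+\sqrt{2\eta}$ for every $R\in\mathcal R$.*

**Proof:** Apply Theorem 4 with $B+1$ in place of $B$ and $\epsilon'=\epsilon^2/16$ in place of $\epsilon$. Given $b$, let $p$ be as in part (i). Since $|E_R|\le B$, (2.1) and (2.4) give

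$$\widetilde F_{BK}(b)+\kappa\ge F+D(p\parallel p^E)+\|b_{\mathcal R}-p_{\mathcal R}\|_1-\epsilon'. \tag{5.4}$$

Part (ii), applied to $p^E$, gives $F_{BK}+\kappa\le F+\epsilon'$. Together these prove (a).

If $\widetilde F_{BK}(b)\le F_{BK}+\eta$, then (5.4) shows that

$$D(p\parallel p^E)+\|b_{\mathcal R}-p_{\mathcal R}\|_1\le2\epsilon'+\eta.$$

By Pinsker's inequality [4],

$$\|b_R-p_R^E\|_1\le2\epsilon'+\eta+\sqrt{4\epsilon'+2\eta}\le\epsilon+\eta+\sqrt{2\eta}.$$

This is (c). Statement (b) follows from (c) and Theorem 1. ▪

The hypotheses about coins can always be arranged.

**Corollary 1.** *Let $\mathcal R$ be arbitrary. After four dummy binary variables are adjoined, the conclusions of Theorem 5 hold for every Hamiltonian on $\mathcal R$ that is bounded by $B$.*

**Proof:** Use the new variables as two pairs of coins. The Hamiltonian does not involve them, so they are fair. They lower $F$ by $4\ln2$, which can be absorbed in $\kappa$. ▪

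**Corollary 2.** *For $n\ge6$ there is a junction graph on the $n$ spins alone, with labels of at most four elements and size polynomial in $n,B$ and $1/\epsilon$, for which the conclusions of Theorem 5 hold for every Ising Hamiltonian*

$$E(\boldsymbol x)=-\sum_{i<j}J_{ij}x_ix_j,\qquad x_i=\pm1,\quad|J_{ij}|\le B. \tag{5.5}$$

**Proof:** Take the pairs $\{1,2\},\{3,4\},\{5,6\}$. A set of size at most two misses one of them. The coins are fair because $E(-\boldsymbol x)=E(\boldsymbol x)$. ▪

Inequality (5.4) is the counterpart of (2.1). On these graphs every GDL fixed point gives an upper bound on $F$, up to $\epsilon$, and its height above the minimum controls the error in its beliefs. We cannot expect to reach the minimum efficiently, however. With $J_{ij}\in\{0,-n\}$, the value of $F$ to within a constant determines the maximum cut of a graph. So minimizing $\widetilde F_{BK}$ on these graphs is NP-hard under randomized reductions.

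## 6. What Cannot Be Improved.

Our first lower bound applies to more than junction graphs. A *local free energy of size $s$* for the models (5.5) is built on a family $b$ of probability tables, with at most $s$ entries in all. The family includes a table $b_{ij}$ for each pair of spins, may involve any other variables, and may be constrained by any linear equations. Its value is

$$\widehat F=\min_b\Big\{-\sum_{i<j}J_{ij}\,\mathbf E_{b_{ij}}[x_ix_j]+\Delta(b)-\widehat H(b)\Big\},$$

where $\Delta$ is affine, $\widehat H$ is continuous, and neither depends on $J$. A constant such as $\kappa$ can be included in $\Delta$. A BK free energy of size $s$ has $|\widehat H|\le s$.

We say that $\widehat H$ is *of conditional type* if it is a sum of at most $s$ entropies or conditional entropies, each computed within one table and weighted by a coefficient in $[0,s]$. This covers junction trees, junction graphs with one cycle, and the convex free energies of [7, 20].

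**Theorem 6.** *There is a $c>0$ with the following property for all large $n$. Suppose a local free energy of size $s$ has $|\widehat F-F|\le1$ for all the models (5.5).*

*(i) If $|\widehat H|\le s$, then $s\ge\min(2^{cn},\ B/n-n-1)$.*

*(ii) If $\widehat H$ is of conditional type and $B\ge2n^2$, then $s\ge2^{cn}$.*

**Proof:** Let $\mathcal C$ be the convex hull of the matrices $\boldsymbol y\boldsymbol y^T$ with $\boldsymbol y\in\{0,1\}^{n-1}$. For $\boldsymbol a\in\{0,1\}^{n-1}$, put $M_{\boldsymbol a}=2\operatorname{diag}(\boldsymbol a)-\boldsymbol a\boldsymbol a^T$. Its entries lie in $[-1,1]$, and $\langle M_{\boldsymbol a},\mu\rangle\le1$ on $\mathcal C$. Braun, Fiorini, Pokutta, and Steurer [3] proved that if a polyhedron $\mathcal K$ satisfies

$$\mathcal C\subseteq\mathcal K\subseteq\{\mu:\langle M_{\boldsymbol a},\mu\rangle\le5\text{ for all }\boldsymbol a\}, \tag{6.1}$$

then every polyhedron that maps affinely onto $\mathcal K$ needs $2^{\Omega(n)}$ inequalities. (Any constant at least 1 may replace 5.)

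Put $y_i=(1-x_ix_n)/2$, so that $4y_iy_j=1-x_ix_n-x_jx_n+x_ix_j$. Taking the expectation of each product in its own table defines an affine matrix function $\mu(b)$. Let $B'=B/n$. If $\|\theta\|_\infty\le B'$, then $-\langle\theta,\boldsymbol y\boldsymbol y^T\rangle$ is a constant plus a Hamiltonian of the form (5.5). Its free energy is within $n$ of $-\max_{\nu\in\mathcal C}\langle\theta,\nu\rangle$.

In case (i), we may suppose that $s\le B'-n-1$. We claim that in both cases there is a polytope $\mathcal P$ with $O(s^5)$ inequalities, and affine functions $\mu$ and $\phi$ on it, such that

$$\Big|\max_{z\in\mathcal P}\{\langle\theta,\mu(z)\rangle+\phi(z)\}-\max_{\nu\in\mathcal C}\langle\theta,\nu\rangle\Big|\le B'\qquad\text{whenever }\|\theta\|_\infty\le B'. \tag{6.2}$$

In case (i), simply drop $\widehat H$. The total error is at most $s+n+1\le B'$.

In case (ii), each conditional entropy is a sum of at most $s$ terms $z'\psi(z/z')$, where $0\le z\le z'\le1$ are linear in $b$. Replace $\psi$ by its linear interpolant at the multiples of $s^{-3}$, which is within $s^{-3}$ of $\psi$. This changes $\widehat H$ by at most 1. Each term is now the minimum of $s^3$ linear functions, and we represent it by a nonnegative variable bounded above by each of them. The total error is at most $n+2\le B'$. This proves the claim.

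Let $\mathcal K_0=\{\mu(z):z\in\mathcal P,\ \phi(z)\ge-B'\}$. Taking $\theta=B'M_{\boldsymbol a}$ in (6.2) shows that $\langle M_{\boldsymbol a},\mu\rangle\le3$ on $\mathcal K_0$. Taking $\theta=0$ shows that $\phi\le B'$. For $\nu\in\mathcal C$, (6.2) and the minimax theorem give

$$\max_z\{\phi(z)-B'\|\mu(z)-\nu\|_1\}=\min_{\|\theta\|_\infty\le B'}\max_z\{\langle\theta,\mu(z)-\nu\rangle+\phi(z)\}\ge-B'.$$

So $\nu$ is within $\ell_1$-distance 2 of $\mathcal K_0$. The set $\mathcal K$ of all points within this distance of $\mathcal K_0$ therefore satisfies (6.1). It is an affine image of a polytope with $O(s^5+n^2)$ inequalities, and so $s\ge2^{cn}$. ▪

Thus the size in Theorem 5 must grow with $B$, until it becomes exponential in $n$. At $B=2n^2$, Corollary 2 and Theorem 6(ii) show that the BK free energy is exponentially more compact than every convex free energy of conditional type.

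Finally, we show that the null Hamiltonian is needed.

**Theorem 7.** *There are constants $c,c'>0$ such that for all large $n$, some collection $\mathcal R$ of singletons and $O(n)$ triples of $n$ binary variables has the following property. Take any junction graph over $\mathcal R$, with any number of dummy variables, in which every $\Delta_v$ is zero and every label has at most $cn$ elements. Then for every $\kappa$, some Hamiltonian bounded by 3 has $|F_{BK}+\kappa-F|\ge c'n$.*

**Proof:** Let $\Omega$ include the dummy variables. We first note that $H_{BK}(b)\le\ln|\Omega|$. Expand every entropy by the chain rule, in a fixed order of the variables, and collect the terms for $x_i$. Root $T_i$. The term at a vertex other than the root is at most the term at the edge leading toward the root, since it is conditioned on more. The term at the root is at most $\ln|A_i|$. Consequently, for $E=0$,

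$$F-F_{BK}\le0. \tag{6.3}$$

We now use a standard property of random parity equations [9, 18]. For suitable constants $C$ and $c$, and all large $n$, there are $Cn$ equations modulo 2, on distinct triples, with two properties. Every assignment violates at least a third of them. And $0=1$ cannot be derived by repeatedly adding pairs of equations, if each derived equation has at most $cn$ variables. Let $\mathcal R$ consist of these triples and the singletons, and let $E$ be three times the number of violated equations. Then $F\ge Cn-\ln|\Omega|$.

Attach to each vertex and edge a linear space $U_v$ or $U_e$ of equations in its own variables. Initially each given equation spans the space at its designated vertex, and all other spaces are zero. Whenever $e=\{v,v'\}$ and some equation in $U_v\setminus U_e$ involves only variables in $L(e)$, adjoin it to $U_e$ and to $U_{v'}$. This step does not increase $\sum_v\dim U_v-\sum_e\dim U_e$, which begins at $Cn$. Since the labels have at most $cn$ elements, no space ever contains $0=1$.

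When the process stops, $U_e$ consists of exactly the equations at either end of $e$ that involve only variables in $L(e)$. The uniform distributions on the solution sets therefore form a set of beliefs. Their energy is zero, and their BK entropy is at least $\ln|\Omega|-Cn\ln2$. So for this Hamiltonian,

$$F-F_{BK}\ge(1-\ln2)Cn.$$

Comparing with (6.3), we may take $c'=(1-\ln2)C/2$. ▪

## References.

1. S. M. Aji and R. J. McEliece, "The generalized distributive law," *IEEE Trans. Inform. Theory*, vol. 46 (2000), pp. 325–343.

2. S. M. Aji and R. J. McEliece, "The generalized distributive law and free energy minimization," *Proc. 39th Allerton Conf. on Communication, Control, and Computing*, 2001.

3. G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, "Approximation limits of linear programs (beyond hierarchies)," *Math. Oper. Res.*, vol. 40 (2015), pp. 756–772.

4. T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Hoboken: John Wiley and Sons, 2006.

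5. A. Dembo and A. Montanari, "Ising models on locally tree-like graphs," *Ann. Appl. Probab.*, vol. 20 (2010), pp. 565–592.

6. S. Ermon, C. P. Gomes, A. Sabharwal, and B. Selman, "Taming the curse of dimensionality: discrete integration by hashing and optimization," *Proc. ICML*, 2013.

7. A. Globerson and T. Jaakkola, "Approximate inference using conditional entropy decompositions," *Proc. AISTATS*, 2007.

8. S. Goldwasser and M. Sipser, "Private coins versus public coins in interactive proof systems," *Proc. 18th ACM STOC*, 1986.

9. D. Grigoriev, "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity," *Theoret. Comput. Sci.*, vol. 259 (2001), pp. 613–622.

10. L.-K. Hsu, T. Achim, and S. Ermon, "Tight variational bounds via random projections and I-projections," *Proc. AISTATS*, 2016.

11. V. Jain, F. Koehler, and A. Risteski, "Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective," *Proc. 51st ACM STOC*, 2019.

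12. R. Mateescu, K. Kask, V. Gogate, and R. Dechter, "Join-graph propagation algorithms," *J. Artificial Intelligence Res.*, vol. 37 (2010), pp. 279–328.

13. S. Midha, G. M. Sommers, J. Tindall, and D. A. Abanin, "Belief propagation and tensor network expansions for many-body quantum systems: rigorous results and fundamental limits," arXiv:2604.03228, 2026.

14. D. Průša and T. Werner, "Universality of the local marginal polytope," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 37 (2015), pp. 898–904.

15. A. Risteski, "How to calculate partition functions using convex programming hierarchies: provable bounds for variational methods," *Proc. COLT*, 2016.

16. I. G. Rosenberg, "Reduction of bivalent maximization to the quadratic case," *Cahiers Centre Études Rech. Opér.*, vol. 17 (1975), pp. 71–74.

17. A. G. Schlijper, "Convergence of the cluster-variation method in the thermodynamic limit," *Phys. Rev. B*, vol. 27 (1983), pp. 6841–6848.

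18. G. Schoenebeck, "Linear level Lasserre lower bounds for certain $k$-CSPs," *Proc. 49th IEEE FOCS*, 2008.

19. L. Stockmeyer, "The complexity of approximate counting," *Proc. 15th ACM STOC*, 1983.

20. M. J. Wainwright, T. S. Jaakkola, and A. S. Willsky, "A new class of upper bounds on the log partition function," *IEEE Trans. Inform. Theory*, vol. 51 (2005), pp. 2313–2335.

21. W. Wiegerinck and T. Heskes, "Fractional belief propagation," *Advances in Neural Information Processing Systems 15*, 2003.

22. J. S. Yedidia, W. T. Freeman, and Y. Weiss, "Constructing free-energy approximations and generalized belief propagation algorithms," *IEEE Trans. Inform. Theory*, vol. 51 (2005), pp. 2282–2312.
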